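\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm I}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\T}{\mathsf T}
\newcommand{\klag}{\kappa_n^{\rm lag}}
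\newcommand{\kbias}{\kappa_n^{\rm bias}}

\title{The Sharp Dimension Threshold for Self-Normalized Inference\\ from Riemannian Stochastic Gradient Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-normalized confidence regions built from one Riemannian stochastic gradient path are known to be valid when the dimension $d$ is fixed. We determine how fast $d$ may grow with the number $n$ of steps. For gains proportional to $k^{-\beta}$ and smooth, well-conditioned models, the unmodified region keeps its nominal level whenever $d=o(n^{2\gamma/3})$, where $\gamma=\min\{1-\beta,2\beta-1\}$. This condition is sharp for every $\beta\in(1/2,1)$. The best exponent is $\beta=2/3$, which allows $d=o(n^{2/9})$. At the threshold we give the asymptotic coverage in closed form. We also show that the square root of the Brownian bridge pivot is asymptotically chi-square with $2d$ degrees of freedom.
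\end{abstract}

\section{Introduction}

Directions, principal subspaces and covariance matrices are often estimated from a data stream by solving
\[
 x_\star\in\arg\min_{x\in\M}F(x),\qquad F(x)=\E\{\ell(x;Z)\},
\]
with stochastic gradient steps on a Riemannian manifold $\M$, followed by averaging \cite{PJ,Bonnabel,Trip}. The tangent dimension $d$ of such parameters is seldom small. A $p\times p$ covariance matrix already has $d=p(p+1)/2$.

Chang, Hu and Liu \cite{CHL} construct a confidence region for $x_\star$ from the iterates alone. Their Theorem~3.8 shows that a quadratic form $T_n(x_\star)$, normalized by the centered partial sums of the path, converges to a Brownian bridge pivot $\cT_d$. That theorem is for fixed $d$. They leave open increasing dimension, control of the small eigenvalues of the normalizer, the choice of gain, and corrections for undercoverage.

The pivot goes back to \cite{KVB,Lobato}, and Lee et al.\ \cite{Lee} brought it to Euclidean stochastic gradient descent under the name random scaling. Later work treats Markovian data \cite{LLZ1,Zeng} and weak convergence rates for the partial sum path \cite{LLZ2}. Gaussian approximation bounds for the average \cite{SZ,Butyrin} concern the numerator of $T_n$. On manifolds, the alternatives include online covariance estimation \cite{Guan} and confidence sequences \cite{CHM}.

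In high-dimensional time series, Wang and Shao \cite{WS} self-normalize a scalar $U$-statistic, so that no matrix is inverted. Onatski and Wang \cite{OW} study Gram matrices of many random walks in cointegration tests. We know of no earlier result that determines the coverage of the random scaling ellipsoid as $d\to\infty$, even in Euclidean space.

We prove an expansion of the form
\[
 T_n(x_\star)\approx\cT_d+8d^{3/2}(\klag+\kbias),
\]
where $8d^{3/2}$ is the scale on which $\cT_d$ fluctuates. The first shift arises because the iterates respond to the noise with a delay, and the second comes from nonlinearity. Both are explicit. They yield the sharp range of dimensions for each gain exponent, the coverage at the edge of that range, and a correction valid beyond it. The difficulty is that $\cT_d$ has relative fluctuations of order only $d^{-1/2}$, while the normalizer has eigenvalues as small as $1/d$. Errors that are invisible in an invariance principle therefore decide the coverage. We control them by viewing a path as an operator on a Sobolev space with length scale $1/d$. In that norm the inverse normalizer is Lipschitz.

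Section~\ref{sec:method} recalls the procedure and Section~\ref{sec:theory} states the results. Section~\ref{sec:num} compares them with published numbers, and Section~\ref{sec:disc} discusses their scope. Technical lemmas and proofs are in the appendices.

\section{Methodology}\label{sec:method}

The procedure in this section is that of \cite{CHL}. We write $\Exp$, $\Log$ and $\mathsf P_{x\to y}$ for the exponential map, its local inverse and parallel transport.

\subsection{Recursion and averaging}
Let $Z_1,Z_2,\ldots$ be i.i.d.\ and independent of $x_0$, and put $\F_k=\sigma(x_0,Z_1,\ldots,Z_k)$. Given an unbiased gradient field $G$ and a retraction $\mathcal R$, run
\[
 x_{k+1}=\mathcal R_{x_k}\{-\eta_{k+1}G(x_k,Z_{k+1})\},\qquad \eta_k=\eta_0k^{-\beta},\quad 1/2<\beta<1.
\]
After a burn-in of $b_n$ steps, set $a_n=x_{b_n}$ and $N_n=n-b_n$. For $b_n<k\le n$, express $v_k=\Log_{a_n}(x_k)$ in an orthonormal basis, and let $\bar v_n$ be the average of these vectors.

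\subsection{Normalizer and confidence region}
With $C_m=\sum_{j=1}^m(v_{b_n+j}-\bar v_n)$ and $e_n(x)=\bar v_n-\Log_{a_n}(x)$, define
\[
 \widehat V_n=N_n^{-2}\sum_{m=1}^{N_n}C_mC_m^\T,\qquad
 T_n(x)=N_n\,e_n(x)^\T\widehat V_n^{-1}e_n(x).
\]
For a standard $d$-dimensional Brownian motion $W$ with bridge $B(r)=W(r)-rW(1)$, put
\[
 Q=\int_0^1B(r)B(r)^\T dr,\qquad \cT_d=W(1)^\T Q^{-1}W(1).
\]
The region is $\cC_{n,1-\alpha}=\{x:T_n(x)\le c_{d,1-\alpha}\}$, where $c_{d,1-\alpha}$ is the $(1-\alpha)$ quantile of $\cT_d$ and $x$ ranges over the chart at $a_n$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}
The manifold, the model and $d$ may all depend on $n$. The numbers $\eta_0,\beta,\alpha$ and the constants $r_0,K,K_p,\nu$ below do not. We identify $T_{x_\star}\M$ with $\R^d$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the operator norm of a linear or multilinear map. For $x=\Exp_{x_\star}(\delta)$, put
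\[
 \Phi(\delta,v)=\Log_{x_\star}\mathcal R_x(\mathsf P_{x_\star\to x}v),\quad
 \Psi(\delta,v)=\mathsf P_{x\to x_\star}\Log_x\Exp_{x_\star}(v),\quad
 g(\delta,Z)=\mathsf P_{x\to x_\star}G(x,Z).
\]
Throughout, $\gamma=\min\{1-\beta,\,2\beta-1\}$.

\begin{assumption}[Local geometry]\label{a:geo}
For $|\delta|,|v|\le r_0$, the maps $\Phi$ and $\Psi$ are well defined and $C^3$. Their derivatives of orders one to three have norm at most $K$.
\end{assumption}

\begin{assumption}[Mean field]\label{a:mean}
The eigenvalues of $H=\operatorname{Hess}F(x_\star)$ lie in $[K^{-1},K]$. There is a symmetric bilinear map $\mathsf q$ with $\|\mathsf q\|\le K$ such that
\[
 |\E g(\delta,Z)-H\delta-\mathsf q(\delta,\delta)|\le K|\delta|^3,\qquad|\delta|\le r_0.
\]
\end{assumption}

\begin{assumption}[Stochastic gradient]\label{a:noise}
The covariance $\Sigma$ of $\xi=g(0,Z)$ has eigenvalues in $[K^{-1},K]$. For every $p\ge2$, unit vector $u$ and $|\delta|\le r_0$,
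\[
 \|u^\T\xi\|_{L^p}\le K_p,\qquad \|u^\T\{g(\delta,Z)-\xi\}\|_{L^p}\le K_p|\delta|.
\]
\end{assumption}

\begin{assumption}[Burn-in and dimension]\label{a:burn}
We have $b_n/n\to0$ and $\log b_n/\log n\to1$. The distance from $x_{\lfloor b_n/2\rfloor}$ to $x_\star$ tends to zero in probability. Finally, $d=O(n^\nu)$ for some $\nu<\min\{\gamma,1/4\}$.
\end{assumption}

The choice $b_n=\lceil n/\log n\rceil$ is admissible, and any consistent pilot method may replace the first $\lfloor b_n/2\rfloor$ steps. The coordinates of the noise may be dependent. For fixed $d$, our conditions on smoothness, noise and burn-in are stronger than those of \cite{CHL}. Localization and mean square stability, which are assumed there, are derived here in Lemma~\ref{l:loc}.

\subsection{Limit of the pivot}

\begin{theorem}\label{t:pivot}
As $d\to\infty$, we have $\tr Q^{-1}=4d^2+o_p(d^{3/2})$, $\tr Q^{-2}=32d^3+o_p(d^3)$, and
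\[
 \frac{\cT_d-4d^2}{8d^{3/2}}\rightsquigarrow\cN(0,1).
\]
Consequently, $\sup_t|\Pp(\cT_d^{1/2}\le t)-\Pp(\chi^2_{2d}\le t)|\to0$.
\end{theorem}

\subsection{Self-normalized inference in increasing dimension}
Let $\Gamma$ solve $H\Gamma+\Gamma H=\Sigma$. Let $\mathsf s=\frac12\partial_v^2\Phi(0,0)$, which vanishes for the exponential map. For a bilinear map $\mathsf a$ and a covariance matrix $M$, write $\mathsf a[M]=\E\,\mathsf a(X,X)$, where $X$ is any centered vector with covariance $M$. Define
\begin{equation}\label{e:kappa}
\begin{gathered}
 \tau=\tr H^{-1}-\tr(\Sigma^{-1}\Gamma),\qquad h=\mathsf q[\Gamma]-\mathsf s[\Sigma],\\
 \klag=\frac{4\sqrt d\,\tau}{(1+\beta)\,n\eta_n},\qquad
 \kbias=\frac{n\eta_n^2\,h^\T\Sigma^{-1}h}{2(1-\beta)^2\sqrt d},\qquad
 \kappa_n=\klag+\kbias.
\end{gathered}
\end{equation}
The vector $\mathsf q[\Gamma]$ is familiar from the bias expansion of constant-step stochastic gradient descent \cite{DDB}. Since $|\tau|$ and $|h|$ are $O(d)$,
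\begin{equation}\label{e:order}
 \klag=O(d^{3/2}n^{\beta-1}),\qquad \kbias=O(d^{3/2}n^{1-2\beta}).
\end{equation}

\begin{theorem}[Self-normalized inference in increasing dimension]\label{t:main}
Suppose Assumptions \ref{a:geo}--\ref{a:burn} hold. Then $\widehat V_n$ is invertible with probability tending to one, and $\|\widehat V_n^{-1}\|=O_p(d)$. On an extension of the probability space there is a copy of $\cT_d$ such that
\begin{equation}\label{e:main}
 \frac{T_n(x_\star)-\cT_d}{8d^{3/2}}=\kappa_n+o_p\big(1+d^{3/2}n^{\beta-1}+\kbias\big).
\end{equation}
\end{theorem}

Let $\Phi_{\rm N}$ denote the standard normal distribution function.

\begin{corollary}[Coverage]\label{c:cov}
Suppose Assumptions \ref{a:geo}--\ref{a:burn} hold.
\begin{enumerate}[label=(\alph*)]
\item If $d=o(n^{2\gamma/3})$, then
\[
 \sup_t|\Pp\{T_n(x_\star)\le t\}-\Pp(\cT_d\le t)|\to0,\qquad \Pp(x_\star\in\cC_{n,1-\alpha})\to1-\alpha.
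\]
\item If $d^{3/2}=O(n^{1-\beta})$, or if $H$ and $\Sigma$ commute, then
\begin{equation}\label{e:cov}
 \Pp(x_\star\in\cC_{n,1-\alpha})=\Phi_{\rm N}\{\Phi_{\rm N}^{-1}(1-\alpha)-\kappa_n\}+o(1).
\end{equation}
\item With no further condition, the critical value $(1+dn^{-\gamma}\log n)\,c_{d,1-\alpha}$ gives coverage at least $1-\alpha-o(1)$.
\end{enumerate}
\end{corollary}

Because $\gamma\le1/3$, the exponent $2\gamma/3$ is strictly below $\min\{\gamma,1/4\}$. Assumption~\ref{a:burn} thus allows dimensions on both sides of the threshold, and (b) applies to every model when $d\asymp n^{2\gamma/3}$. The correction in (c) lengthens each semiaxis only by a factor $1+o(1)$.

\subsection{Geometric models}
The first model shows that the condition in Corollary~\ref{c:cov}(a) cannot be weakened.

\begin{proposition}[Sharpness]\label{p:sharp}
On $\R^d$, fix a unit vector $w$ and a small absolute constant $c_0>0$. Let
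\[
 F(x)=\frac{|x|^2}2+c_0\frac{(w^\T x)|x|^2}{1+|x|^2},\qquad G(x,Z)=\nabla F(x)+Z,\qquad Z\sim\cN(0,\Id),
\]
with $\mathcal R_x(v)=x+v$ and $x_0=0$. Let $\beta\in(1/2,1)$, and let $b_n$ and $d$ be as in Assumption~\ref{a:burn}. Then Assumptions \ref{a:geo}--\ref{a:burn} hold. The coverage tends to $1-\alpha$ if and only if $d=o(n^{2\gamma/3})$, and it tends to zero if $d/n^{2\gamma/3}\to\infty$.
\end{proposition}

\begin{proposition}[Streaming principal direction]\label{p:pca}
On the sphere $\mathbb S^d$, let $\ell(x;Z)=-\frac12(x^\T Z)^2$, where $Z\sim\cN(0,\Id+\lambda x_\star x_\star^\T)$ and $\lambda>0$ is fixed. Use exponential map updates. Under Assumption~\ref{a:burn}, formula \eqref{e:cov} holds with
\[
 \kappa_n=\frac{2d^{3/2}}{(1+\beta)\lambda\eta_0n^{1-\beta}}.
\]
\end{proposition}

\section{Numerical Comparisons}\label{sec:num}
We report no new simulations, but two informal checks are available from \cite{CHL}. For $d=10,15,19$, their simulated $95\%$ critical values are $1017$, $1972$ and $2917$. The squared $\chi^2_{2d}$ quantiles are $987$, $1916$ and $2850$. Their matrix mean experiment has $d=3$, $n=5000$ and $\eta_k=1.5k^{-0.6}$. With $H\approx\Id$ and $h=0$, formula \eqref{e:cov} gives about $0.93$, against a reported coverage of $0.922$.

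\section{Discussion}\label{sec:disc}
Small gains make the path too smooth for the normalizer, and large gains bias the average. The two effects balance at $\beta=2/3$. There the region is valid for $d=o(n^{2/9})$, and no $\beta\in(1/2,1)$ does better over our class of models.

The threshold is a property of this statistic and is not a lower bound for other procedures. Our results do not cover dimensions beyond Assumption~\ref{a:burn}, ill-conditioned Hessians, or dependent observations.

\section*{Supplementary Materials}
\appendix
\numberwithin{equation}{section}

\section{Technical Lemmas}

\subsection{Conventions and cited inequalities}
Write $b=b_n$, $N=N_n$ and $\eta=\eta_n$. Constants $C,c>0$ do not depend on $n$ or $d$, and integrals without limits are over $[0,1]$. We write $X\prec a$ if $X=O_p(n^ca)$ for every $c>0$. Put
\[
 \epsilon(r)=\frac{(b+Nr)^\beta}{N\eta_0},\qquad \epsilon_n=\epsilon(1)=\frac1{N\eta},\qquad \bar\epsilon=\int\epsilon .
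\]
Assumption~\ref{a:burn} gives $\eta\le\eta_k\le n^{o(1)}\eta$ for $\lfloor b/2\rfloor\le k\le n$. It also gives $\epsilon_n/\epsilon(0)\prec1$, $\|\epsilon'\|_\infty\prec\epsilon_n$, and, for some $c>0$,
\begin{equation}\label{e:small}
 dn^{-1/4}+d\epsilon_n+dn\eta^2+d^2\eta=O(n^{-c}).
\end{equation}
We often use two elementary facts. If all unit projections of a random vector have $L^p$ norm at most $a$, with $p\ge2$, then its length has $L^p$ norm at most $a\sqrt d$. Bounds in every $L^p$ pass to maxima over $n$ indices in the sense of $\prec$. We also need the following tools.

\begin{enumerate}[label=(T\arabic*)]
\item Let $\mathcal G$ be a centered Gaussian linear map from $\R^d$ to a Hilbert space. Suppose $\E\|\mathcal Gx\|^2\le v^2$ and $\operatorname{Cov}(\mathcal Gx)\preceq\sigma^2\Id$ for all unit $x$. With probability at least $1-2e^{-d}$,
\[
 \|\mathcal G^*\mathcal G-\E\mathcal G^*\mathcal G\|\le C(v\sigma\sqrt d+\sigma^2d),\qquad \|\mathcal G\|\le C(v+\sigma\sqrt d).
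\]
This follows from Gaussian concentration of $\|\mathcal Gx\|$ and a union bound over a $1/4$-net of the sphere of size at most $9^d$.

\item For $p\ge4$ and $t\ge1$, the smallest singular value of a $k\times(k+p)$ standard Gaussian matrix is below $(p+1)/(et\sqrt{k+p})$ with probability at most $t^{-p}$ \cite[Proposition~10.4]{HMT}.

\item Let $d\ge3$, let $S$ be deterministic, and let the law of the matrix $X$ be invariant under orthogonal conjugation. Then
\[
 \tr(SX)=d^{-1}\tr S\,\tr X+O_p(\|S\|\|X\|).
\]
Indeed, $O\mapsto\tr(SOXO^\T)$ has mean $d^{-1}\tr S\tr X$ on $SO(d)$ and is $2\sqrt d\|S\|\|X\|$-Lipschitz. An $L$-Lipschitz function on $SO(d)$ has variance at most $CL^2/d$ \cite[Chapter~5]{Meckes}.

\item Let $M_1,\ldots,M_n$ be $d_1\times d_2$ martingale differences. Let $\mathsf V$ be the larger of $\|\sum\E_{i-1}M_iM_i^\T\|$ and $\|\sum\E_{i-1}M_i^\T M_i\|$. If $\|M_i\|\le R$, then \cite[Corollary~1.3]{Tropp}
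\[
 \Pp\big(\|\textstyle\sum M_i\|\ge t,\ \mathsf V\le\sigma^2\big)\le(d_1+d_2)\exp\{-t^2/(2\sigma^2+2Rt/3)\}.
\]
Now drop the boundedness. Suppose $d_1,d_2\le n$, $\mathsf V\prec\sigma^2$, and $\max_i\E\|M_i\|^p\prec\sigma^p$ for all $p$. Then $\|\sum M_i\|\prec\sigma$. To see this, truncate at $R=n^c\sigma$ and recenter. This does not increase $\mathsf V$ and changes the sum by $o_p(\sigma)$.

\item If $X_1,\ldots,X_l$ are i.i.d.\ centered vectors in $\R^d$ with $|X_i|\le R$, the $2$-Wasserstein distance from $\sum X_i$ to the centered Gaussian law with the same covariance is at most $5R\sqrt d(1+\log l)$ \cite[Theorem~1.1]{Zhai}.
\end{enumerate}

\subsection{Paths as operators}
A \emph{path} is a function $Y\in L^2([0,1];\R^d)$ together with an endpoint $Y(1)$. Put
\[
 B_Y(r)=Y(r)-rY(1),\qquad Q_Y=\int B_YB_Y^\T,\qquad T(Y)=Y(1)^\T Q_Y^{-1}Y(1).
\]
Let $\cH$ be the Sobolev space of real functions with norm $\|f\|_\cH^2=\int f^2+d^{-2}\int f'^2$. Let $\cH_0$ be its mean zero subspace. The functions $\phi_0=1$ and $\phi_j(r)=\sqrt2\cos(\pi jr)$ form an orthogonal basis, with $\|\phi_j\|_\cH^2=1+\pi^2j^2/d^2$. We regard $Y$ as the operator from $\cH$ to $\R^d$ given by
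\[
 Yf=f(1)Y(1)-\int f'Y,
\]
and write $\|Y\|$ and $\|Y\|_\HS$ for its operator and Hilbert--Schmidt norms.

Since $2\int|ff'|\le d\|f\|_\cH^2$, we have $\|f\|_\infty^2\le2d\|f\|_\cH^2$. For $d\le N$ we also have $N^{-1}\sum_{i=1}^Nf(i/N)^2\le2\|f\|_\cH^2$. Hence
\begin{equation}\label{e:n1}
 \|Y\|\le\sqrt{2d}\,|Y(1)|+d\,\big\|\textstyle\int YY^\T\big\|^{1/2},\qquad
 \|Y\|_\HS\le\sqrt{2d}\,|Y(1)|+d\|Y\|_{L^2}.
\end{equation}
If $Y$ starts at zero and is absolutely continuous, then $Yf=\int fY'$ and $\|Y\|_\HS\le\|Y'\|_{L^2}$. If it starts at zero and is a step path with jumps $j_i$ at $i/N$, then $Yf=\sum f(i/N)j_i$ and
\begin{equation}\label{e:n2}
 \|Y\|_\HS\le\min\Big\{\sqrt2\,N\max_i|j_i|,\ \sqrt{2d}\sum_i|j_i|\Big\}.
\end{equation}

For $L\ge1$, call $Y$ \emph{$L$-regular} if the following three conditions hold.
\begin{enumerate}[label=(R\arabic*)]
\item $\|Y\|\le L\sqrt d$.
\item $|Yf|\ge\sqrt d\,\|f\|_\cH/L$ for $f$ in the span of $\{\phi_j:1\le j\le d/2\}$.
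\item For every $x\in\R^d$, some unit $f\in\cH_0$ has $x^\T Yf\ge\sqrt d\,|x|/L$.
\end{enumerate}
A path within operator distance $\sqrt d/(2L)$ of an $L$-regular path is $2L$-regular.

\begin{lemma}[Stability of the inverse normalizer]\label{l:lip}
Let $Y$ and $\widetilde Y=Y+R$ be $L$-regular. Then $\|Q_Y^{-1}\|\le L^2d$ and
\begin{align}
 \|Q_{\widetilde Y}^{-1}-Q_Y^{-1}\|&\le C_L\sqrt d\,\|R\|,\label{e:lip1}\\
 |\tr Q_{\widetilde Y}^{-1}-\tr Q_Y^{-1}|&\le C_L\,d\,\|R\|_\HS,\label{e:lip2}\\
 |T(\widetilde Y)-T(Y)|&\le C_L\,d^{3/2}\|R\|.\label{e:lip3}
\end{align}
\end{lemma}

\begin{proof}
For $f\in\cH_0$ we have $f(1)=\int rf'$, so $Yf=-\int f'B_Y$. Thus (R3) gives $\sqrt d|x|/L\le d\|x^\T B_Y\|_{L^2}$, which is the first claim.

Define $P_Yx\in\cH_0$ by $(P_Yx)'=-x^\T Q_Y^{-1}B_Y$. Then
\begin{equation}\label{e:P}
 YP_Y=\Id,\qquad \int(P_Yx)'f'=x^\T Q_Y^{-1}Yf\quad(f\in\cH_0).
\end{equation}
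In particular, $\|(P_Yx)'\|_{L^2}\le L\sqrt d|x|$. Split $P_Yx=f_1+f_2$ into the modes $j\le d/2$ and $j>d/2$. Then $\|f_2\|_\cH\le2\|f_2'\|_{L^2}/d\le2L|x|/\sqrt d$. Since $Yf_1=x-Yf_2$, conditions (R1) and (R2) give $\|f_1\|_\cH\le L(1+2L^2)|x|/\sqrt d$. Therefore $\|P_Y\|\le C_L/\sqrt d$.

Evaluate $\int(P_Yx)'(P_{\widetilde Y}y)'$ by \eqref{e:P}, once for $Y$ and once for $\widetilde Y$. The results are $x^\T Q_Y^{-1}(\Id-RP_{\widetilde Y})y$ and $y^\T Q_{\widetilde Y}^{-1}(\Id+RP_Y)x$. Hence
\[
 Q_{\widetilde Y}^{-1}-Q_Y^{-1}=-Q_Y^{-1}RP_{\widetilde Y}-(RP_Y)^\T Q_{\widetilde Y}^{-1}.
\]
This proves \eqref{e:lip1} and the same bound in Hilbert--Schmidt norm. The latter gives \eqref{e:lip2}, because $|\tr M|\le\sqrt d\|M\|_\HS$. Finally, \eqref{e:lip3} follows from \eqref{e:lip1}, since both endpoints have length at most $L\sqrt d$ and $|R(1)|=|R\phi_0|\le\|R\|$.
\end{proof}

\begin{lemma}[Regularity of Brownian motion]\label{l:reg}
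For an absolute constant $L_0$, the path $W$ is $L_0$-regular with probability tending to one as $d\to\infty$. For fixed $d$, it is almost surely $L$-regular for some finite $L$.
\end{lemma}

\begin{proof}
The vectors $z_j=W\phi_j$, $j\ge0$, are independent standard Gaussians. Apply (T1) to the adjoint of $W$, with $\sigma=1$ and $v^2=\sum_j\|\phi_j\|_\cH^{-2}\le1+d/2$. This gives (R1). On the modes $j\le2d$, the norms of $\cH$ and $L^2$ are equivalent with absolute constants. So (R2) and (R3) follow from (T2) applied to $(z_j)_{1\le j\le d/2}$ and $(z_j)_{1\le j\le2d}$. For fixed $d$, these matrices have full rank almost surely.
\end{proof}

We keep the notation $z_j$. Thus $z_0=W(1)$ is independent of $B$, and
\begin{equation}\label{e:KL}
 B(r)=\sum_{j\ge1}\frac{\sqrt2\sin(\pi jr)}{\pi j}z_j,\qquad Q=\sum_{j\ge1}\frac{z_jz_j^\T}{\pi^2j^2}.
\end{equation}

\subsection{Local coordinate expansions}
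Assumptions \ref{a:geo}--\ref{a:burn} are in force for the rest of this appendix. Put $\Delta_k=\Log_{x_\star}(x_k)$, $g_{k+1}=g(\Delta_k,Z_{k+1})$, $\xi_k=g(0,Z_k)$ and $\E_k=\E(\cdot\mid\F_k)$.

The map $J(\delta)=\partial_v\Phi(\delta,0)$ is the differential of $\Log_{x_\star}$ composed with parallel transport. It equals $\Id$ at zero and has zero derivative there \cite[Lemma~C.1]{CHL}. Assumption~\ref{a:geo} therefore gives
\begin{equation}\label{e:taylor}
 \|J(\delta)-\Id\|\le C|\delta|^2,\qquad
 \Phi(\delta,v)=\delta+J(\delta)v+\mathsf s(v,v)+O\{|v|^2(|\delta|+|v|)\}.
\end{equation}
Let $s=\lfloor b/2\rfloor$ and fix a small $r_1\in(0,r_0]$. Let $I_k$ indicate the event that $x_j$ is within distance $r_1$ of $x_\star$ for $s\le j\le k$ and that $\eta_j|g_j|\le r_0$ for $s<j\le k$.

\begin{lemma}[Localization and stability]\label{l:loc}
We have $\Pp(I_n=1)\to1$. For every integer $p\ge1$, $\max_{b\le k\le n}\E I_k|\Delta_k|^{2p}\prec(d\eta)^p$.
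\end{lemma}

\begin{proof}
On $\{I_k=1\}$, let $\chi_{k+1}=\Phi(\Delta_k,-\eta_{k+1}g_{k+1})-\Delta_k$ if $\eta_{k+1}|g_{k+1}|\le r_0$. Set $\chi_{k+1}=0$ in all other cases. By \eqref{e:taylor} and Markov's inequality, on $\{I_k=1\}$,
\[
 \E_k|\chi_{k+1}|^{2p}\le C_p(d\eta_{k+1}^2)^p,\qquad
 \E_k\chi_{k+1}=-\eta_{k+1}H\Delta_k+O(\eta_{k+1}|\Delta_k|^2+d\eta_{k+1}^2).
\]
Now use $|x+y|^{2p}\le|x|^{2p}+2p|x|^{2p-2}x^\T y+C_p(|x|^{2p-2}|y|^2+|y|^{2p})$ and Young's inequality. For $r_1$ small, independently of $p$, we obtain
\begin{equation}\label{e:drift}
 \E_k|\Delta_k+\chi_{k+1}|^{2p}\le(1-c\eta_{k+1})|\Delta_k|^{2p}+C_p\eta_{k+1}(d\eta_{k+1})^p.
\end{equation}
Iteration gives $\E I_k|\Delta_k|^{2p}\le C_p\{e^{-c(k-s)\eta}+(d\eta_s)^p\}$. For $k\ge b$, the first term decays faster than any power of $n$. This proves the moment bound.

The process $\widetilde\Delta_k=I_s\Delta_s+\sum_{j=s+1}^k\chi_j$ equals $\Delta_k$ on $\{I_k=1\}$. By \eqref{e:drift} with $p=1$, the process $|\widetilde\Delta_k|^2+Cd\sum_{j=k+1}^n\eta_j^2$ is a nonnegative supermartingale. Its initial mean tends to zero by Assumption~\ref{a:burn} and \eqref{e:small}. Hence $\max_k|\widetilde\Delta_k|=o_p(1)$. The probability that the restriction $\eta_j|g_j|\le r_0$ is the first to fail is at most $Cd\sum_{j=s+1}^n\eta_j^2\to0$. Since $\Pp(I_s=1)\to1$, the claim follows.
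\end{proof}

Call $(m_k)$ a \emph{martingale error} if it is a martingale difference sequence and
\[
 (\E_k|u^\T m_{k+1}|^p)^{1/p}\le C_p(I_k|\Delta_k|+d\eta_b)
\]
for all unit $u$ and $p\ge2$. Call $(c_k)$ a \emph{cubic error} if $\max_k|c_k|\prec(d\eta)^{3/2}$.

\begin{lemma}[Second order recursion]\label{l:rec}
On $\{I_n=1\}$, for $b\le k<n$,
\[
 \Delta_{k+1}=\Delta_k-\eta_{k+1}(H\Delta_k+\omega_{k+1}),\qquad
 \omega_k=\xi_k+\eta_kh+m_k+c_k+t_k.
\]
Here $m$ is a martingale error, $c$ is a cubic error, and $\max_l|\sum_{k=b+1}^lt_k|\prec d$.
\end{lemma}

\begin{proof}
Terms involving $\Delta_k$ are multiplied by $I_k$ when we define martingale errors. Uniformly in $k$, we have $|\Delta_k|\prec\sqrt{d\eta}$, $|\xi_k|\prec\sqrt d$ and $|g_k-\xi_k|\prec d\sqrt\eta$. Every martingale error is also uniformly $\prec d\sqrt\eta$.

The conditionally centered parts of $J(\Delta_k)g_{k+1}-\xi_{k+1}$ and $\eta_{k+1}\mathsf s(\xi_{k+1},\xi_{k+1})$ are martingale errors. The difference $\eta_k\{\mathsf s(g_k,g_k)-\mathsf s(\xi_k,\xi_k)\}$ is a cubic error. So is the Taylor remainder in \eqref{e:taylor} divided by the gain. With Assumption~\ref{a:mean}, this gives the recursion with
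\begin{equation}\label{e:omega}
 \omega_{k+1}=\xi_{k+1}+\mathsf q(\Delta_k,\Delta_k)-\eta_{k+1}\mathsf s[\Sigma]+m'_{k+1}+c'_{k+1},
\end{equation}
where $m'$ and $c'$ are errors of the two types.

Define $\mathsf p(x,y)=\int_0^\infty\mathsf q(e^{-tH}x,e^{-tH}y)\,dt$. Then $\|\mathsf p\|\le C$, $2\mathsf p(x,Hx)=\mathsf q(x,x)$ and $\mathsf p[\Sigma]=\mathsf q[\Gamma]$. Put $t_{k+1}=\{\mathsf p(\Delta_k,\Delta_k)-\mathsf p(\Delta_{k+1},\Delta_{k+1})\}/\eta_{k+1}$. Expanding the second term gives
\[
 \mathsf q(\Delta_k,\Delta_k)=t_{k+1}-2\mathsf p(\Delta_k,\omega_{k+1})+\eta_{k+1}\mathsf p(H\Delta_k+\omega_{k+1},H\Delta_k+\omega_{k+1}).
\]
By \eqref{e:omega}, $\mathsf p(\Delta_k,\omega_{k+1})$ is the martingale error $\mathsf p(\Delta_k,\xi_{k+1}+m'_{k+1})$ plus a cubic error. The last term is $\eta_{k+1}\mathsf p(\xi_{k+1},\xi_{k+1})$ plus a cubic error. It is therefore $\eta_{k+1}\mathsf q[\Gamma]$ plus errors of the two types. Substitute these expressions into \eqref{e:omega}. Summation by parts bounds the partial sums of $t_k$ by $C\max_k|\Delta_k|^2/\eta\prec d$.
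\end{proof}

\subsection{Gaussian approximation of the path}
Put $\zeta_i=\Sigma^{-1/2}\xi_{b+i}$. A Wasserstein bound controls the trace of the covariance of a coupling error. We need its largest eigenvalue.

\begin{lemma}[Coupling in all directions]\label{l:couple}
Uniformly for $l\le n$, the sum $S=\zeta_1+\cdots+\zeta_l$ can be coupled with $S'\sim\cN(0,l\,\Id)$ so that $\|\E(S-S')(S-S')^\T\|\prec d$.
\end{lemma}

\begin{proof}
Fix $c>0$ and a matrix $M\succeq0$ of trace one. The length of $X=M^{1/2}\zeta_1$ has $L^p$ norm at most $C_p$. Let $\bar X$ be $X\mathbf 1\{|X|\le n^c\}$ minus its mean. Then $|\bar X|\le2n^c$ and $\E|X-\bar X|^2\le C_c/n$.

Replacing $X$ by $\bar X$ moves the sum of $l$ copies by $O(1)$ in $L^2$. The same is true of the corresponding Gaussian vectors, if they are given the same joint covariance. By (T5), some coupling of $S$ and $S'$ therefore satisfies $\E|M^{1/2}(S-S')|^2\le C_cn^{3c}d$.

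The matrices $\E(S-S')(S-S')^\T$, over all couplings, form a bounded convex set $\mathcal K$. The minimax theorem, applied to its closure, gives
\[
 \inf_{V\in\mathcal K}\|V\|=\inf_{V\in\mathcal K}\max_M\tr(MV)=\max_M\inf_{V\in\mathcal K}\tr(MV)\le C_cn^{3c}d.
\]
A coupling within one of this infimum works for every $c$.
\end{proof}

Let $A=\Sigma^{-1/2}H\Sigma^{1/2}$, so that $\|e^{-tA}\|\le Ce^{-ct}$. Define the lag process $U$ and the vector $\mu_n$ by
\begin{equation}\label{e:U}
 dU=-\epsilon(r)^{-1}AU\,dr+dW,\quad U(0)=0,\qquad
 \mu_n=N^{-1/2}\Sigma^{-1/2}h\sum_{k=b+1}^n\eta_k.
\end{equation}
The kernel expressing $U(r)$ in terms of $dW(r')$, $r'\le r$, has norm at most $Ce^{-c(r-r')/\epsilon_n}$. By Young's convolution inequality, for unit $x$,
\begin{equation}\label{e:Ucov}
 \E\{x^\T U(r)\}^2\le C\epsilon_n,\qquad \operatorname{Var}\int f\,x^\T U\le C\epsilon_n^2\|f\|_{L^2}^2.
\end{equation}

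\begin{lemma}[Gaussian path]\label{l:path}
On an extension of the probability space there are a Brownian motion $W$ independent of $\F_b$, an $\F_b$-measurable path $D$, and a path $Y$ such that
\[
 \|Y-(W-U+D)\|=o_p(1),\qquad\|D\|_\HS=o_p(\sqrt d),\qquad|D(1)-\mu_n|=o_p(1).
\]
With probability tending to one, $Y(1)=\sqrt N\,Me_n(x_\star)$ and $Q_Y=M\widehat V_nM^\T$ for an invertible matrix $M$ with $\|M\|\le C$.
\end{lemma}

\begin{proof}
We call a path negligible if its operator norm is $o_p(1)$. Pathwise identities are understood on $\{I_n=1\}$, and \eqref{e:small} is used throughout.

\emph{Step 1: the anchor.} Since $\Psi(0,v)=v$, the derivative $\partial_v^2\Psi(\delta,v)$ is $O(|\delta|)$, and $J_a=\partial_v\Psi(\Delta_b,0)$ is $\Id+O(|\Delta_b|)$. Hence
\[
 \mathsf P_{a_n\to x_\star}\{v_k-\Log_{a_n}(x_\star)\}=J_a\{\Delta_k+O(|\Delta_b||\Delta_k|^2)\}.
\]
Take $M=-\Sigma^{-1/2}HJ_a^{-1}\mathsf P_{a_n\to x_\star}$ and $Y(r)=M\{N^{-1/2}C_{\lfloor Nr\rfloor}+r\sqrt Ne_n(x_\star)\}$. This path has the stated endpoint and Gram matrix.

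Compare $Y$ with the step path $y_{\lfloor Nr\rfloor}$, where $y_i=-N^{-1/2}\Sigma^{-1/2}H\sum_{k=b}^{b+i-1}\Delta_k$. By \eqref{e:n2}, the cubic chart errors contribute a path of norm
\begin{equation}\label{e:cubic}
 \prec\sqrt n(d\eta)^{3/2}=\{(dn\eta^2)(d^2\eta)\}^{1/2}.
\end{equation}
The shift of the summation index and the replacement of $r$ by $\lfloor Nr\rfloor/N$ change the values by $\prec\sqrt{d\eta/n}$. By \eqref{e:n1}, the whole difference is negligible.

\emph{Step 2: a linear filter.} Write $\theta_i=\eta_{b+i}$. For a sequence $X=(X_i)_{i=0}^N$, let $\cL X$ be the step path whose values satisfy
\[
 y_0=0,\qquad y_{i+1}=y_i+\theta_iA(X_i-y_i).
\]
With $\Pi_{l,i}=\prod_{j=l}^{i-1}(\Id-\theta_jA)$ and $X_{-1}=0$,
\begin{equation}\label{e:ker}
 y_{i+1}=\sum_{l\le i}\theta_lA\Pi_{l+1,i+1}X_l,\qquad
 y_{i+1}-y_i=\sum_{l\le i}\theta_iA\Pi_{l,i}(X_l-X_{l-1}).
\end{equation}
Both kernels have norm at most $n^{o(1)}\eta e^{-c\eta(i-l)}$. For an input sequence $e$, write $X^e_i=N^{-1/2}\sum_{l=1}^ie_l$. From \eqref{e:n1} and \eqref{e:n2},
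\begin{equation}\label{e:F}
 \|\cL X\|_\HS\le n^{o(1)}d\max_i|X_i|,\qquad \|\cL X^e\|_\HS\le n^{o(1)}\sqrt n\max_i|e_i|.
\end{equation}

Put $u_i=-\Sigma^{-1/2}I_{b+i}\Delta_{b+i}/(\theta_i\sqrt N)$, so that $\max_i|u_i|\prec\sqrt{d\epsilon_n}$. The sequence $y_i$ of Step 1 has increments $\theta_iAu_i$. Lemma~\ref{l:rec} gives
\[
 u_{i+1}=(\Id-\theta_iA)u_i+N^{-1/2}e^\circ_{i+1},\qquad
 e^\circ_{i+1}=\Sigma^{-1/2}\omega_{b+i+1}+\sqrt N(\theta_i/\theta_{i+1}-1)u_i.
\]
Thus $u_i+y_i=u_0+X_i^{e^\circ}$, and the step path of Step 1 is $\cL(u_0+X^{e^\circ})$. We treat its terms separately, by linearity.

By \eqref{e:F}, the terms $t_k$ contribute $\prec d^2/\sqrt n$, and the cubic errors contribute \eqref{e:cubic}. The term containing $\theta_i/\theta_{i+1}-1=O(1/b)$ contributes $\prec\sqrt{d\epsilon_n}$. All three are negligible.

Let $D$ be the sum of the contributions of the constant $u_0$ and the input $\theta_i\Sigma^{-1/2}h$. By \eqref{e:ker}, the first has total variation $\prec\sqrt{d\epsilon_n}$. So its endpoint is $o_p(1)$, and its Hilbert--Schmidt norm is $o_p(\sqrt d)$ by \eqref{e:n2}. The second has Hilbert--Schmidt norm $\prec\sqrt n\,d\eta$, which is $o(\sqrt d)$. Its endpoint differs from $\mu_n$ by $N^{-1/2}\sum_l\Pi_{l,N}\theta_l\Sigma^{-1/2}h$, a vector of length $\prec d/\sqrt n$. Hence $D$ has the stated properties.

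\emph{Step 3: martingale inputs.} Partition $\{1,\ldots,N\}$ into consecutive blocks $\cI$. Suppose the stacked vectors $(e_l)_{l\in\cI}$ are martingale differences whose conditional covariances have norm $\prec\sigma^2$, uniformly over blocks. Suppose also that $\max_\cI\|\sum_{l\in\cI}|e_l|\|_{L^p}\prec R$ for all $p$. We claim that
\begin{equation}\label{e:mart}
 \|\cL X^e\|\prec\sigma\sqrt d+R\sqrt{d/n}.
\end{equation}
By \eqref{e:ker}, $(\cL X^e)f=N^{-1/2}\sum_l\Theta_l(f)e_l$, where $\Theta_l(f)=\sum_{i=l}^{N-1}f(\frac{i+1}N)\theta_iA\Pi_{l,i}$. Young's inequality gives
\[
 N^{-1}\sum_l\|\Theta_l(f)\|_\HS^2\le n^{o(1)}d\,\|f\|_\cH^2.
\]
Point evaluations on $\cH$ have norm at most $\sqrt{2d}$. So for unit $x$, the maps $f\mapsto\Theta_l(f)x$ and $f\mapsto\Theta_l(f)^\T x$ have Hilbert--Schmidt norm at most $n^{o(1)}\sqrt d$.

Let $M_\cI f=N^{-1/2}\sum_{l\in\cI}\Theta_l(f)e_l$. The preceding bounds show that both predictable variations of these operators are $\prec\sigma^2d$. They also give $\|M_\cI\|\le n^{o(1)}\sqrt{d/n}\sum_{l\in\cI}|e_l|$. All $M_\cI$ factor through the $N$-dimensional subspace of $\cH$ that represents evaluation on the grid. Hence (T4) proves \eqref{e:mart}.

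For the martingale error, use blocks of length one, $\sigma^2=d\eta$ and $R=d\sqrt\eta$. Its contribution is $\prec d\sqrt\eta$, which is negligible. Only $\cL X^\zeta$ remains.

\emph{Step 4: coupling.} Take blocks with lengths of order $\sqrt n$. Couple each block sum by Lemma~\ref{l:couple}, independently over blocks and independently of $\F_b$. Fill in the Gaussian sums by independent Brownian bridges to obtain $W$. Put
\[
 e_i=\zeta_i-\sqrt N\{W(i/N)-W((i-1)/N)\},
\]
and let $\bar e_i$ be the average of $e$ over the block containing $i$. For $\bar e$, the bound \eqref{e:mart} applies with $\sigma^2=d/\sqrt n$ and, by Rosenthal's inequality, $R=\sqrt d\,n^{1/4}$. It gives $\|\cL X^{\bar e}\|\prec dn^{-1/4}$.

Now let $X=X^{e-\bar e}$, and let $y_i$ be the values of $\cL X$. Each $X_i$ depends only on its own block, and its unit projections have $L^p$ norm at most $C_pn^{-1/4}$. Hence $|y_N|\prec\sqrt d\,n^{-1/4}$. The matrix $N^{-1}\sum X_iX_i^\T$ has mean $\preceq Cn^{-1/2}\Id$. By independence of the blocks, its mean squared Hilbert--Schmidt deviation is at most $C\sqrt n(d/n)^2$. Its norm is therefore $O_p(n^{-1/2})$.

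To transfer this bound to $y$, fix a contour around $[K^{-1},K]$ in the open right half plane. For unit $x$, Cauchy's formula and \eqref{e:ker} give
\[
 x^\T y_{i+1}=\frac1{2\pi\sqrt{-1}}\oint\sum_{l\le i}\Big\{\theta_lz\prod_{j=l+1}^i(1-\theta_jz)\Big\}\,x^\T(z-A)^{-1}X_l\,dz.
\]
On the contour, $\|(z-A)^{-1}\|\le C$, and the scalar in braces has modulus at most $n^{o(1)}\eta e^{-c\eta(i-l)}$. The inequalities of Minkowski and Young give $\|N^{-1}\sum y_iy_i^\T\|\prec n^{-1/2}$. By \eqref{e:n1}, $\|\cL X\|\prec dn^{-1/4}$. So $X^\zeta$ may be replaced by the sequence $W(i/N)$.

\emph{Step 5: continuous time.} The path $y=W-U$ solves $y'=\epsilon^{-1}AU$. Thus
\[
 y(\tfrac{i+1}N)=y(\tfrac iN)+\theta_iA\{W(\t
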